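\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\fR}{\mathfrak R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Values Are Almost as Hard to Learn as Optimal Decisions in Gaussian 0/1 Programs and Binary Classification}
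\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can the optimal value of a stochastic program be estimated from much less data than is needed to solve the program? Over a Euclidean ball it can. We prove that in two general models with binary decisions the saving is at most subpolynomial. In the first, the feasible set is an arbitrary $0/1$ polytope in $\R^d$, and the objective is the mean of Gaussian observations with independent coordinates. The minimax root mean squared error for the optimal value is then at least the minimax regret divided by $\exp\{C\sqrt{\log d\log\log d}\}=d^{o(1)}$. The uncorrected value of the sample average approximation is minimax up to a factor of the same form, and a local lower bound holds at every instance. In the second model, the decisions form an arbitrary class of binary classifiers, the covariate law is arbitrary and known, and the regression function is unrestricted. If the best-in-class value can be estimated with error $\varepsilon$ from $n$ observations, then for every $\gamma>0$ regret $C_\gamma\varepsilon$ is attainable from $n^{1+\gamma}$ observations. The proofs rest on a form of moment matching that requires no product structure. The factor $d^{o(1)}$ cannot be replaced by a constant; we do not determine its exact order.

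\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62C20, 90C15; secondary 68Q32, 90C27.
\end{abstract}

\section{Introduction}

Sample average approximation (SAA) returns a decision and a number. The number, the optimal value of the sample problem, is used to forecast what can be earned and to bound the suboptimality of a candidate solution. It is biased upward \citep{MMW99,SW06}, and in high dimension the bias can far exceed the standard deviation. One would like to remove the bias, and so to learn the optimal value well before the data suffice to find a good decision.

Consider the linear problem
\[
f_*(\mu)=\max_{w\in\Omega}w^\top\mu,\qquad \Omega\subset\R^d,
\]
where $\mu$ is the mean of $n$ independent Gaussian observations. \citet{YY26} show that the global minimax regret is of the order of the Gaussian width of $\Omega$ divided by $\sqrt n$. They also observe that value estimation and regret can have different local rates in fixed dimension, and they leave growing dimension open.

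Two classical examples show how much the answer depends on $\Omega$. Let the noise be standard. For the Euclidean ball, the minimax regret is of order $\sqrt{d/n}$, but the value can be estimated with error $d^{1/4}/\sqrt n$ \citep{CCT17}. For the cube, the two orders are $d/\sqrt n$ and $d/\sqrt{n\log d}$ \citep{CL11}. The lower bound for the cube treats the coordinates separately. It says little about the polytopes of combinatorial optimization, whose coordinates may be coupled in any way.

We show that every $0/1$ polytope behaves like the cube, up to a subpolynomial factor. No assumption is made on the constraints. The same argument applies to every class of binary classifiers.

\subsection{Main contributions}

Throughout, $C$ denotes a universal constant whose value may change from line to line, and
\[
\ell(x)=\exp\sqrt{\log\bar x\,\log\log\bar x},\qquad \bar x=\max\{x,16\}.
\]
Thus $\ell(x)^C=x^{o(1)}$. The error of a value estimator is its root mean squared error.

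\paragraph{Every 0/1 polytope.}
Under Gaussian noise with independent coordinates, the minimax error for the optimal value is at least $\ell(d)^{-C}$ times the minimax regret (Theorem~\ref{thm:global}). No bias correction improves the worst-case error of the SAA value by more than $\ell(d)^C$. The same holds for the optimality gap of a given solution. Correlated noise is allowed at the price of a factor $\sqrt\kappa$, where $\kappa$ is the condition number of the correlation matrix.

\paragraph{Every instance.}
Suppose that each coordinate of the mean is known to within one standard error of a reference vector $\mu$. The error for the value is still bounded below in terms of the width of the near-optimal decisions at $\mu$ (Theorem~\ref{thm:local}). Up to a small additive term, it dominates both the bias and the regret of SAA at $\mu$ with $\kappa\ell(d)^C$ times as many observations (Corollary~\ref{cor:saa}).

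\paragraph{Every class of binary classifiers.}
Fix any class and any known covariate law, and leave the regression function unrestricted. Let $\cV_n$ be the minimax error for the best-in-class value and $\fR_N$ the minimax regret. For every integer $k\ge1$, Theorem~\ref{thm:class} gives
\[
\fR_N\le (Ck)^{2k}\,\cV_n\qquad\text{whenever }N\ge n^{1+1/k}.
\]
No dimension or entropy parameter enters this inequality.

\paragraph{Moment matching without product structure.}
An entropy maximization produces, on any packing of the decisions, a distribution that satisfies a Poincar\'e-type inequality. For weighted sums of independent draws from it, matching $k$ power sums of the weights does the work that matching $k$ moments in each coordinate does for the cube (Proposition~\ref{prop:main}).

\subsection{Relation to existing literature}

\paragraph{Nonsmooth functionals.}
Lower bounds from two priors with matching moments go back to \citet{LNS99}; see \citet{CL11} and \citet{HJM20} for norms, and \citet{RRSS09} and \citet{VV11} for properties of discrete distributions. \citet{NWR22} show that estimating a Wasserstein distance is nearly as hard as estimating a measure in that distance. In each case the hard instance consists of many separate coordinates or cells. Our results extend the conclusion to all binary feasible sets, with a weaker bound on the loss than the logarithmic factors known for those examples.

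\paragraph{Testing versus learning.}
Estimating the best-in-class error is the distance approximation problem of tolerant property testing \citep{PRR06}. Exact membership in a class can be much easier to test than to learn \citep{BBBY12}. \citet{KV18} estimate the best attainable error from a sublinear number of samples in linear regression and in a Gaussian logistic model, and ask about more general classes and losses. \citet{BFH21} obtain nearly linear lower bounds for distribution-free testing in terms of a variant of VC dimension; there the adversary chooses the covariate law. For a fixed covariate law, \citet{KL18} convert a refutation algorithm into an improper learner with a polynomial increase in sample size. Theorem~\ref{thm:class} starts from a value estimator and has an exponent arbitrarily close to one. We know of no earlier result of this strength for all classes and all covariate laws.

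\paragraph{Sources of the method.}
Several ingredients are known. The relation between maximal correlation and the Hessian of a difference of entropies is described by \citet{AGKN13}. Iterating a Poincar\'e inequality to exploit matched moments, with mild dependence on dimension, is the idea behind the higher-order Stein kernels of \citet{Fathi18}. Shifting the constant term of a polynomial to preserve power sums of its roots is classical and is used for lower bounds by \citet{AOST17}. We also use the derivative bounds of \citet{Bhat46}, local entropy in the sense of \citet{LeCam73}, and learning on a net \citep{BI91}. The new step is to combine them into a hard pair of priors for an arbitrary set of binary decisions.

\subsection{Organization}

Sections~\ref{sec:global} and~\ref{sec:local} give the global and local Gaussian results. Section~\ref{sec:class} treats classification. Section~\ref{sec:geometry} states the approximation bound behind all of them and gives examples. Section~\ref{sec:discussion} discusses what remains open. The Supplement contains the proofs.

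\section{Global Complexity of the Optimal Value}
\label{sec:global}

\subsection{Problem setup}

Let $F\subset\{0,1\}^d$ have at least two elements, and let $\Omega=\conv F$. Write $f_*$ for the support function of $\Omega$, fix a measurable maximizer $w_*(z)\in F$, and define the regret
\[
R_\mu(w)=f_*(\mu)-w^\top\mu .
\]
We observe $x_1,\dots,x_n\sim\mathcal N(\mu,\Sigma)$ independently, with sample mean $\bar x_n$. The covariance is known and satisfies
\begin{equation}
D\preceq\Sigma\preceq\kappa D\quad\text{for some diagonal }D\succ0\text{ and some }\kappa\ge1.
\label{eq:cov}
\end{equation}
Independent coordinates with arbitrary variances correspond to $\kappa=1$. For $\Theta\subset\R^d$, put
\[
\cV_n(\Theta)=\inf_T\sup_{\mu\in\Theta}\bigl\{\E_\mu(T-f_*(\mu))^2\bigr\}^{1/2},
\]
where $T$ ranges over all estimators. The Gaussian width of $K$ is $\cG(K)=\E\sup_{u\in K}u^\top G$, with $G$ standard normal. The minimax regret $\fR_n$ over $\mu\in\R^d$ satisfies
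\begin{equation}
(1-2^{-1/2})\,\cG(\Sigma^{1/2}\Omega)\le\sqrt n\,\fR_n\le2\,\cG(\Sigma^{1/2}\Omega)
\label{eq:regret}
\end{equation}
by \citet[Proposition~2.1]{YY26}. Their assumption $0\in\Omega$ is immaterial, because width and regret are unchanged when $\Omega$ is translated.

\subsection{The width governs value estimation}

\begin{theorem}[Global minimax error for the value]
\label{thm:global}
Assume \eqref{eq:cov}, and let $\sigma_\Omega=\max_{w\in F}\|\Sigma^{1/2}w\|$. For every $n\ge1$,
\[
\max\left\{\frac{\cG(\Sigma^{1/2}\Omega)}{\sqrt\kappa\,\ell(d)^C},\ \sigma_\Omega\right\}
\le\sqrt n\,\cV_n(\R^d)\le\cG(\Sigma^{1/2}\Omega)+\sigma_\Omega .
\]
For any fixed $w^\circ\in F$, the minimax error for the optimality gap $R_\mu(w^\circ)$ lies between
\[
\frac{\cG(\Sigma^{1/2}\Omega)}{\sqrt{\kappa n}\,\ell(d)^C}
\qquad\text{and}\qquad
\frac{4\,\cG(\Sigma^{1/2}\Omega)}{\sqrt n}.
\]
In both cases the plug-in estimator satisfies the upper bound.
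\end{theorem}

The term $\sigma_\Omega$ is the cost of evaluating a known decision. The width is the worst-case bias of SAA, and by \eqref{eq:regret} it is also the cost of finding a good decision. For bounded $\kappa$, an estimator can reduce this second term by at most a factor $d^{o(1)}$. Assessing a proposed solution therefore takes almost as much data as solving the problem afresh.

\section{Local Minimax Error under Gaussian Sampling}
\label{sec:local}

For a reference vector $\mu$ and a tolerance $\Delta\ge0$, define
\begin{align*}
\mathcal B_n(\mu)&=\bigl\{\mu':|\mu_i'-\mu_i|\le\sqrt{\Sigma_{ii}/n}\text{ for all }i\bigr\},\\
F_\Delta(\mu)&=\{w\in F:R_\mu(w)\le\Delta\}.
\end{align*}
Estimators in $\cV_n(\mathcal B_n(\mu))$ may depend on $\mu$.

\begin{theorem}[Width of the near-optimal decisions]
\label{thm:local}
Assume \eqref{eq:cov}. For every $\mu\in\R^d$, $n\ge1$ and $\Delta\ge0$,
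\[
\cV_n(\mathcal B_n(\mu))\ge\frac{\cG(\Sigma^{1/2}F_\Delta(\mu))}{\sqrt{\kappa n}\,\ell(d)^C}-\Delta .
\]
The same bound holds if a fixed linear function is subtracted from the target $f_*$.
\end{theorem}

With $\Delta=0$, the bound is governed by the optimal face. Positive values of $\Delta$ cover instances with a unique optimizer and many close competitors. Using all values of $\Delta$ together gives a comparison with SAA.

\begin{corollary}[Comparison with SAA at an instance]
\label{cor:saa}
Assume \eqref{eq:cov}. For every $\mu\in\R^d$, $n\ge1$ and $N\ge\kappa\,\ell(d)^Cn$,
\[
\max\bigl\{\E_\mu f_*(\bar x_N)-f_*(\mu),\ \E_\mu R_\mu(w_*(\bar x_N))\bigr\}
\le\cV_n(\mathcal B_n(\mu))+\frac{\diam(\Sigma^{1/2}\Omega)}{d\sqrt n}.
\]
\end{corollary}

Thus, if some estimator determines the value accurately throughout $\mathcal B_n(\mu)$, ordinary SAA finds a comparably good decision at $\mu$ from $\kappa d^{o(1)}n$ observations.

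\section{Optimal Value versus Optimal Decision in Classification}
\label{sec:class}

Let $P$ be any probability law on a measurable space $\mathcal X$, and let $\cH$ be any nonempty class of measurable maps $\mathcal X\to\{-1,1\}$. We observe independent copies of $(X,Y)$, where $X\sim P$, $Y\in\{-1,1\}$ and $\E[Y\mid X]=\eta(X)$. The optimal value is
\[
f_*(\eta)=\sup_{h\in\cH}\E[Yh(X)],
\]
so the best misclassification probability in $\cH$ is $(1-f_*(\eta))/2$. In this section,
\begin{align*}
\cV_n&=\inf_T\sup_\eta\bigl\{\E_\eta(T-f_*(\eta))^2\bigr\}^{1/2},\\
\fR_n&=\inf_{\hat h}\sup_\eta\E_\eta\Bigl[f_*(\eta)-\int\eta\hat h\,dP\Bigr].
\end{align*}
The suprema are over all measurable $\eta:\mathcal X\to[-1,1]$. Both $T$ and $\hat h\in\cH$ use $n$ observations and may depend on $P$ and $\cH$. We require $\hat h(x)$ to be jointly measurable in $x$ and the sample.

\begin{theorem}[Value estimation and learning]
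\label{thm:class}
For every $P$ and $\cH$, and all integers $n,N,k\ge1$,
\begin{equation}
\fR_N\le(Ck)^{2k}\Bigl(1+\frac{n^{1+1/k}}N\Bigr)\cV_n .
\label{eq:class}
\end{equation}
In particular, $\fR_n\le\ell(n)^C\,\cV_n$. Conversely, for $n\ge2$,
\begin{equation}
\cV_{2n\lceil\log_2n\rceil}\le2\fR_n+3n^{-1/2}.
\label{eq:converse}
\end{equation}
\end{theorem}

The converse is a standard sample-splitting bound. Together the two inequalities show that $\fR_n=n^{-\alpha+o(1)}$, with $\alpha\le1/2$, implies $\cV_n=n^{-\alpha+o(1)}$. In this model, a known minimax exponent for regret is therefore also the minimax exponent for the value.

\begin{remark}[Accuracy with constant probability]
Suppose an estimator is within $\varepsilon\le1/2$ of $f_*(\eta)$ with probability at least $2/3$, for every $\eta$. The median of $O(\log(1/\varepsilon))$ independent copies, clipped to $[-1,1]$, has root mean squared error at most $2\varepsilon$. Hence \eqref{eq:class} also applies to distance approximation from random samples, at this logarithmic cost in $n$.
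\end{remark}

\section{From Binary Geometry to Lower Bounds}
\label{sec:geometry}

\subsection{A general approximation bound}

Call a finite set \emph{$\rho$-regular} if distances between its distinct points lie in $[\rho,4\rho]$. Let $\nabla^rg$ be the array of all ordered partial derivatives of order $r$. For any array, $\|\cdot\|^2$ is the sum of its squared entries.

\begin{proposition}[Majority identity and smooth approximation]
\label{prop:main}
Let $S\subset\R^p$ be $\rho$-regular, with $m=\log|S|>0$. Let $k\ge1$ be an integer, let $\nu>0$, and suppose that
\begin{equation}
0<s\le\frac{m^{k/(2k+2)}}{20\rho\sqrt{(k+1)\nu}} .
\label{eq:amplitude}
\end{equation}
Let $f$ be a real function on $\Theta=s\conv S$. Assume that, for an affine function $a$ and some $\Delta\ge0$,
\begin{equation}
-\Delta\le f(\theta)-a(\theta)-v_0^\top\theta\le0
\label{eq:majority}
\end{equation}
whenever $\theta=s\sum_{j=0}^k\xi_jv_j$, where $v_0,\dots,v_k\in S$ and $\xi$ is a probability vector with $\xi_0\ge1/2$. If a polynomial $g$ and a number $\delta>0$ satisfy
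\begin{equation}
|g-f|\le\delta,\qquad\|\nabla^rg\|^2\le\delta^2\,r!\,\nu^r\quad(r\ge1)\qquad\text{on }\Theta,
\label{eq:smooth}
\end{equation}
then
\[
s\rho^2\le A_k(\delta+\Delta),\qquad A_k=480\,(8k^2)^k .
\]
\end{proposition}

In the applications, $g$ is the mean of an estimator with error $\delta$, and $\nu$ is of the order of the sample size. Binary decisions supply \eqref{eq:majority}. If one sign vector carries half of the weight in an average of sign vectors, it determines the sign of every coordinate. It is then optimal for that average, whatever other decisions are feasible.

The proof draws $v_0,\dots,v_k$ independently from a suitable law on $S$ and moves the weights while holding their first $k$ power sums fixed. The expected value of $f$ follows the majority weight $\xi_0$. The expected value of $g$ hardly moves.

\subsection{Examples}

In the first three examples $\Sigma=I_d$.

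\begin{example}[Some loss is necessary]
For $F=\{0,1\}^d$, the value is $(\sum_i\mu_i+\|\mu\|_1)/2$ and the width is $d/\sqrt{2\pi}$. By \citet{CL11}, $\cV_n(\R^d)\asymp d/\sqrt{n\log d}$. The factor $\ell(d)^C$ in Theorem~\ref{thm:global} therefore cannot be replaced by $o(\sqrt{\log d})$.
\end{example}

\begin{example}[Convexity is not enough]
For the Euclidean ball, the ratio of the minimax regret to the minimax error for the value is of order $d^{1/4}$ \citep{CCT17}. Theorem~\ref{thm:global} does not extend to all convex feasible sets.
\end{example}

\begin{example}[Coordinate cubes are not enough]
Let $F$ consist of the cuts of the complete graph on $q$ vertices. Since $|F|=2^{q-1}$, no projection onto more than $q-1$ coordinates is a full cube. Reduction to such a cube gives a lower bound of order at most $q/\sqrt n$. The width is of order $q^{3/2}$: the union bound gives the upper estimate, and Sudakov's inequality applies to $e^{cq}$ cuts at mutual distance of order $q$. Theorem~\ref{thm:global} gives the correct exponent, $\cV_n(\R^d)=q^{3/2+o(1)}/\sqrt n$.
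\end{example}

\begin{example}[The role of a specified model]
For halfspaces with standard Gaussian covariates in $\R^p$, $O(\sqrt p)$ observations suffice to estimate the best error to fixed accuracy under a logistic model \citep{KV18}. Learning to a small fixed accuracy needs order $p$ observations \citep{Long95}. By \eqref{eq:class}, once $\eta$ is unrestricted, estimating the value to a sufficiently small accuracy $c_k>0$ needs at least order $p^{k/(k+1)}$ observations, for every $k$.
\end{example}

\section{Discussion}
\label{sec:discussion}

In the two models studied here, the optimism of SAA reflects a limit on information. The optimal value cannot be determined, uniformly over the model, from polynomially less data than a good decision requires. The known polynomial savings cited above rely on a curved feasible set or loss, or on a restriction of the unknown objective.

The results have limits. The largest possible gain over SAA for a $0/1$ polytope with independent noise lies between $c\sqrt{\log d}$ and $\ell(d)^C$; we have not decided whether it is polylogarithmic. The local results are lower bounds only. The dependence on $\kappa$ makes the Gaussian results uninformative for nearly singular correlation matrices. Finally, the majority identity fails for general bounded integer variables, so that case needs a different argument.

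\begin{thebibliography}{99}
\small
\bibitem[Acharya et~al.(2017)]{AOST17}
J. Acharya, A. Orlitsky, A.~T. Suresh and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inform. Theory} 63, 38--56, 2017.

\bibitem[Anantharam et~al.(2013)]{AGKN13}
V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

\bibitem[Balcan et~al.(2012)]{BBBY12}
M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. \emph{FOCS}, 2012.

\bibitem[Benedek and Itai(1991)]{BI91}
G.~M. Benedek and A. Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.} 86, 377--389, 1991.

\bibitem[Bhattacharyya(1946)]{Bhat46}
A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14, 1946.

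\bibitem[Blais et~al.(2021)]{BFH21}
E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021. arXiv:2012.03923.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cai and Low(2011)]{CL11}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041, 2011.

\bibitem[Collier et~al.(2017)]{CCT17}
O. Collier, L. Comminges and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958, 2017.

\bibitem[Fathi(2018)]{Fathi18}
M. Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703, 2018.

\bibitem[Han et~al.(2020)]{HJM20}
Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177, 2020. arXiv:1710.03863.

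\bibitem[Kong and Valiant(2018)]{KV18}
W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.

\bibitem[Kothari and Livni(2018)]{KL18}
P.~K. Kothari and R. Livni. Improper learning by refuting. \emph{ITCS}, 2018.

\bibitem[Le~Cam(1973)]{LeCam73}
L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53, 1973.

\bibitem[Lepski et~al.(1999)]{LNS99}
O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253, 1999.

\bibitem[Long(1995)]{Long95}
P.~M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks} 6, 1556--1559, 1995.

\bibitem[Mak et~al.(1999)]{MMW99}
W.-K. Mak, D.~P. Morton and R.~K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24, 47--56, 1999.

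\bibitem[Niles-Weed and Rigollet(2022)]{NWR22}
J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2663--2688, 2022.

\bibitem[Parnas et~al.(2006)]{PRR06}
M. Parnas, D. Ron and R. Rubinfeld. Tolerant property testing and distance approximation. \emph{J. Comput. System Sci.} 72, 1012--1042, 2006.

\bibitem[Raskhodnikova et~al.(2009)]{RRSS09}
S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.} 39, 813--842, 2009.

\bibitem[Smith and Winkler(2006)]{SW06}
J.~E. Smith and R.~L. Winkler. The optimizer's curse: skepticism and postdecision surprise in decision analysis. \emph{Management Sci.} 52, 311--322, 2006.

\bibitem[Valiant and Valiant(2011)]{VV11}
G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

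\bibitem[Yang and Yuan(2026)]{YY26}
H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
\end{thebibliography}

\newpage
\begin{center}
{\Large Supplement}
\end{center}

\paragraph{Proof roadmap.}
Section~\ref{app:tools} lists standard tools. Section~\ref{app:main} constructs the prior and the path of weights and proves Proposition~\ref{prop:main}. Sections~\ref{app:gauss} and~\ref{app:class} verify its assumptions in the two models. In each model the proposition bounds the size of every regular set of decisions, and chaining finishes the proof.

\appendix

\section{Standard Tools}
\label{app:tools}

Let $\mathsf N(K,\rho)$ be the least number of closed balls of radius $\rho$, centered in $K$, that cover $K$. For finite $K\subset\R^d$ and $t\ge0$, Dudley's bound, Gaussian concentration and the Gaussian Poincar\'e inequality state that
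\begin{gather}
\cG(K)\le C\int_0^{\diam K}\sqrt{\log\mathsf N(K,\rho)}\,d\rho,\label{eq:dudley}\\
\mathbb P\Bigl\{\max_{u\in K}u^\top G>\cG(K)+t\max_{u\in K}\|u\|\Bigr\}\le e^{-t^2/2},\label{eq:conc}\\
\Var\psi(G)\le\|\psi\|_{\mathrm{Lip}}^2 .\label{eq:gp}
\end{gather}
Let $Q_N$ be the empirical law of $N$ independent draws from $Q$. If $u_1,\dots,u_M$ are bounded by $2$ and have $L^2(Q)$ norm at most $\rho$, Bernstein's inequality gives
\begin{equation}
\E\max_{i\le M}(Q_N-Q)u_i\le C\Bigl(\rho\sqrt{\frac{\log M}N}+\frac{\log M}N\Bigr).
\label{eq:bern}
\end{equation}
See \citet{BLM13} for these four facts. Restricting to two points shows that $\diam K\le\sqrt{2\pi}\,\cG(K)$.

If $T$ is a polynomial and $\varphi(z)=\E T(z+G)$, Parseval's identity for Hermite polynomials gives
\begin{equation}
\Var T(z+G)=\sum_{j\ge1}\frac{\|\nabla^j\varphi(z)\|^2}{j!}.
\label{eq:hermite}
\end{equation}
Every polynomial $\varphi$ arises in this way, from $T(y)=\E\varphi(y+\mathrm iG)$.

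Finally, let $K$ be a bounded pseudometric space, and let $e(\rho)$ be the supremum of $\log|S|$ over its $\rho$-regular subsets. Then
\begin{equation}
\log\mathsf N(K,\rho)\le\sum_{i\ge0}e(2^i\rho).
\label{eq:cover}
\end{equation}
Indeed, a maximal $\rho$-separated subset of a ball of radius $2\rho$ is $\rho$-regular and covers that ball. Hence $\log\mathsf N(K,\rho)\le e(\rho)+\log\mathsf N(K,2\rho)$, and we iterate.

\section{Proof of the Approximation Bound}
\label{app:main}

\subsection{A prior satisfying a Poincar\'e-type inequality}

\begin{lemma}
\label{lem:prior}
Let $S\subset\R^p$ be finite, with $m=\log|S|>0$ and $(\diam S)^2\le m/4$. There is a law $\pi$ on $S$ with $\max_v\pi(v)\le15/16$ such that, for $V\sim\pi$ and every polynomial $\varphi$,
\begin{equation}
\Var\varphi(V)\le\frac13\sum_{j\ge1}\frac{\E\|\nabla^j\varphi(V)\|^2}{j!}.
\label{eq:poincare}
\end{equation}
\end{lemma}

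\begin{proof}
For a law $\pi$ on $S$, let $Y=V+G$, where $G$ is standard normal and independent of $V\sim\pi$. Write $\Ent(\pi)$ for the Shannon entropy, $\varrho_\pi$ for the density of $Y$, and $I(\pi)$ for the mutual information of $V$ and $Y$. Up to an additive constant, $I(\pi)=-\int\varrho_\pi\log\varrho_\pi$. This is continuous in $\pi$ by dominated convergence. Choose $\pi$ to maximize
\[
\Ent(\pi)-4I(\pi).
\]

For any law on $S$ and any fixed $v\in S$, the mutual information is at most the average divergence of $\mathcal N(V,I)$ from $\mathcal N(v,I)$. It is therefore at most $(\diam S)^2/2\le m/8$. Comparison with the uniform law gives $\Ent(\pi)\ge m/2$. If $\epsilon=1-\max_v\pi(v)$ were less than $1/16$, we would have
\[
\frac m2\le\Ent(\pi)\le-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon m\le0.24+\frac m{16}.
\]
This contradicts $m\ge\log2$.

Let $u$ be a function on $S$ with $\E u(V)=0$, and put $\bar u(y)=\E[u(V)\mid Y=y]$. For small $|t|$, $\pi_t=(1+tu)\pi$ is a law on $S$ and $\varrho_{\pi_t}=(1+t\bar u)\varrho_\pi$. Since $u$ and $\bar u$ are bounded, we may differentiate twice, and maximality gives
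\[
0\ge\frac{d^2}{dt^2}\bigl\{\Ent(\pi_t)-4I(\pi_t)\bigr\}\Big|_{t=0}=-\E u(V)^2+4\,\E\bar u(Y)^2 .
\]
Take $u=\varphi-\E\varphi(V)$, and let $T$ be the polynomial with $\E T(z+G)=\varphi(z)$. Then
\[
\Var\varphi(V)=\Cov(u(V),T(Y))=\Cov(\bar u(Y),T(Y))\le\tfrac12\sqrt{\Var\varphi(V)\,\Var T(Y)} .
\]
Consequently,
\[
4\Var\varphi(V)\le\Var T(Y)=\Var\varphi(V)+\E\Var(T(Y)\mid V).
\]
Substituting \eqref{eq:hermite} proves \eqref{eq:poincare}.
\end{proof}

\begin{lemma}
\label{lem:iterate}
Let $V$ be as in Lemma~\ref{lem:prior}, and let $\Psi:\R^p\to\R^p$ be a polynomial map with $\E\nabla^i\Psi(V)=0$ for $0\le i<k$. Then
\[
\E\|\Psi(V)\|^2\le\sum_{l\ge k}\frac{\E\|\nabla^l\Psi(V)\|^2}{(l-k)!}.
\]
\end{lemma}

\begin{proof}
Put $b_l=\E\|\nabla^l\Psi(V)\|^2$ and $b=\max_{i<k}b_i$. For $i<k$, apply \eqref{eq:poincare} to every entry of $\nabla^i\Psi$ and add the results:
\[
b_i\le\frac13\sum_{j\ge1}\frac{b_{i+j}}{j!}\le\frac{\mathrm e-1}3\,b+\frac13\sum_{l\ge k}\frac{b_l}{(l-k)!}.
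\]
Maximize over $i<k$ and rearrange, using $4-\mathrm e>1$.
\end{proof}

\subsection{A path of weights}

\begin{lemma}
\label{lem:path}
For each $k\ge1$ there is a smooth path $\xi(t)=(\xi_0(t),\dots,\xi_k(t))$, $0\le t\le1$, of probability vectors such that:
\begin{enumerate}
\item[(i)] $\xi_0(t)\ge1/2$ for all $t$, and $\xi_0(0)-\xi_0(1)\ge(8k^2)^{-k}/5$;
\item[(ii)] $\sum_j\xi_j'(t)\,\xi_j(t)^i=0$ for $0\le i<k$;
\item[(iii)] $\sum_j\int_0^1|\xi_j'(t)|\,dt\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\tau=1/(4k^2)$ and $\epsilon=(\tau/2)^k/4$, and let
\[
q(x)=(x-1)\prod_{j=1}^k(x-j\tau).
\]
The points $(j+\frac12)\tau$, $0\le j\le k$, lie in $(0,3/8]$. At these points $q$ alternates in sign and $|q|\ge2\epsilon$. Also $q(1/2)\le-2\epsilon$ and $q(1)=0$. For $0\le t\le1$, the polynomial $q+t\epsilon$ therefore has roots
\[
z_0(t)\in(\tfrac12,1],\qquad z_j(t)\in\bigl((j-\tfrac12)\tau,(j+\tfrac12)\tau\bigr),\quad1\le j\le k .
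\]
These are all of its roots, and they are simple. They are smooth in $t$, and each is monotone because $z_j'=-\epsilon/q'(z_j)$ never vanishes. Only the constant coefficient depends on $t$, so by Newton's identities the power sums of orders $1,\dots,k$ are constant. In particular,
\[
Z=\sum_{j=0}^kz_j(t)=1+\frac{k+1}{8k}\in[1,\tfrac54].
\]
Put $\xi_j=z_j/Z$. Differentiating the power sums gives (ii).

We have $\sum_{j\ge1}z_j\le\tau k(k+2)/2\le3/8<z_0$, so $\xi_0\ge1/2$. Since $|q(x)|\le1-x$ on $[1/2,1]$, we also have $z_0(0)-z_0(1)\ge\epsilon$. This proves (i). Each $z_j$ with $j\ge1$ moves by at most $\tau/2$. As the sum is constant, $z_0$ moves by at most $k\tau/2$. Monotonicity now gives (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
Let $\lambda=\sqrt m/(8\rho)$, so that $(\diam\lambda S)^2\le m/4$. Let $V,V_0,\dots,V_k$ be independent, with the law on $\lambda S$ given by Lemma~\ref{lem:prior}. With the path of Lemma~\ref{lem:path}, define
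\[
W_t=\sum_{j=0}^k\xi_j(t)V_j,\qquad\theta_t=\frac s\lambda W_t\in\Theta .
\]

\emph{Step 1: the mean of $f$ changes.}
Write $v=V/\lambda$ and $v_j=V_j/\lambda$. By independence,
\[
\E\theta_t=s\,\E v,\qquad
\E[v_0^\top\theta_t]=s\|\E v\|^2+s\,\xi_0(t)\,\E\|v-\E v\|^2 .
\]
Two independent draws differ with probability at least $1/16$. Hence
\[
\E\|v-\E v\|^2=\tfrac12\E\|v_0-v_1\|^2\ge\rho^2/32 .
\]
The mean of $a(\theta_t)$ does not depend on $t$. By \eqref{eq:majority} and Lemma~\ref{lem:path}(i),
\begin{equation}
\E f(\theta_0)-\E f(\theta_1)\ge\frac{s\rho^2}{160\,(8k^2)^k}-\Delta .
\label{eq:separation}
\end{equation}

\emph{Step 2: low-order terms cancel.}
Let $\tilde g(x)=g(sx/\lambda)$ and $\omega=s^2\nu/\lambda^2$. By \eqref{eq:amplitude} and $m\ge\log2$,
\begin{equation}
\omega\le\frac{0.16}{k+1}\,m^{-1/(k+1)}\le\frac14 .
\label{eq:omega}
\end{equation}
By \eqref{eq:smooth}, $\|\nabla^r\tilde g\|^2\le\delta^2r!\,\omega^r$ on $\conv(\lambda S)$ for every $r\ge1$.

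Fix $t$, and define polynomial maps
\[
\Phi_j(x)=\E\,\nabla\tilde g\Bigl(\xi_jx+\sum_{l\ne j}\xi_lV_l\Bigr),\qquad0\le j\le k .
\]
Their derivatives satisfy
\begin{equation}
\E\nabla^i\Phi_j(V)=\xi_j^i\,\E\nabla^{i+1}\tilde g(W_t),\qquad i\ge0.
\label{eq:meanderiv}
\end{equation}
In particular, $\E\Phi_j(V)$ does not depend on $j$. Since $\sum_j\xi_j'=0$,
\begin{equation}
\frac d{dt}\E g(\theta_t)=\sum_j\xi_j'\,\E[V^\top\Phi_j(V)]=\sum_j\xi_j'\,\E[(V-\E V)^\top\Phi_j(V)].
\label{eq:derivative}
\end{equation}

Consider the linear map $\varphi\mapsto(\E\nabla^i\varphi(V))_{0\le i<k}$ from polynomials of degree less than $k$ to lists of symmetric tensors of orders $0,\dots,k-1$. It is injective, because the highest nonzero derivative of a polynomial is constant. The two spaces have equal dimension, so it is bijective. Applying its inverse to each coordinate gives a unique polynomial map $\Pi_j$ of degree less than $k$ such that
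\[
\E\nabla^i\Pi_j(V)=\E\nabla^i\Phi_j(V),\qquad0\le i<k.
\]
By linearity and \eqref{eq:meanderiv}, $\Pi_j=\sum_{i<k}\xi_j^iQ_i$ for polynomial maps $Q_i$ that do not depend on $j$. Lemma~\ref{lem:path}(ii) gives $\sum_j\xi_j'\Pi_j=0$. We may therefore replace $\Phi_j$ by $\Psi_j=\Phi_j-\Pi_j$ in the last expression of \eqref{eq:derivative}.

\emph{Step 3: the remainder is small.}
For $l\ge k$ we have $\nabla^l\Psi_j=\nabla^l\Phi_j$. If $x\in\lambda S$, the argument of $\nabla\tilde g$ in the definition of $\Phi_j(x)$ lies in $\conv(\lambda S)$. Jensen's inequality and $\xi_j\le1$ give
\[
\E\|\nabla^l\Psi_j(V)\|^2\le\delta^2(l+1)!\,\omega^{l+1},\qquad l\ge k .
\]
By Lemma~\ref{lem:iterate} and \eqref{eq:omega},
\begin{align*}
\E\|\Psi_j(V)\|^2
&\le\delta^2\omega^{k+1}\sum_{i\ge0}\frac{(i+k+1)!}{i!}\,\omega^i
=\frac{\delta^2\,(k+1)!\,\omega^{k+1}}{(1-\omega)^{k+2}}\\
&\le\delta^2\{2(k+1)\omega\}^{k+1}\le\frac{\delta^2}m .
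\end{align*}
Also $\E\|V-\E V\|^2\le m$. The Cauchy--Schwarz inequality in \eqref{eq:derivative} gives
\[
\Bigl|\frac d{dt}\E g(\theta_t)\Bigr|\le\delta\sum_j|\xi_j'(t)|.
\]
By Lemma~\ref{lem:path}(iii), $|\E g(\theta_0)-\E g(\theta_1)|\le\delta$. Since $|g-f|\le\delta$ on $\Theta$, the left side of \eqref{eq:separation} is at most $3\delta$. Thus $s\rho^2\le160(8k^2)^k(3\delta+\Delta)\le A_k(\delta+\Delta)$.
\end{proof}

\section{Proofs for the Gaussian Experiment}
\label{app:gauss}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Fix $\delta>\cV_n(\mathcal B_n(\mu))$, and write $\sigma_i^2=D_{ii}$ and $K=D^{1/2}F_\Delta(\mu)$. Take $k=\lceil\sqrt{\log\bar d/\log\log\bar d}\,\rceil$. For a sufficiently large universal $C$, the number $L=\ell(d)^C$ satisfies
\begin{equation}
L\ge\max\Bigl\{20\sqrt{k+1}\;d^{1/(2k+2)},\ 3\sqrt{\log(d+1)},\ A_k\Bigr\}.
\label{eq:L}
\end{equation}
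Let $S_0\subset F_\Delta(\mu)$ be such that $D^{1/2}S_0$ is $\rho$-regular, with $m_0=\log|S_0|>0$. We claim that
\begin{equation}
\rho\sqrt{m_0}\le U:=\sqrt{2n}\,L^2(\delta+\Delta).
\label{eq:packing}
\end{equation}

\emph{Step 1: a local submodel.}
Call coordinate $i$ heavy if $\sigma_i^2>32\rho^2\log(d+1)/m_0$, and light otherwise. Two elements of $S_0$ differ in at most $m_0/(2\log(d+1))$ heavy coordinates. The elements of $S_0$ therefore show at most $\exp(m_0/2)$ patterns on the heavy coordinates. Choose $S_1\subset S_0$ with a single such pattern and with $m=\log|S_1|\ge m_0/2$. For $w\in\{0,1\}^d$, define
\[
v(w)_i=\begin{cases}\sigma_i(w_i-\frac12),&i\text{ light},\\0,&i\text{ heavy}.\end{cases}
\]
The set $S=v(S_1)$ is isometric to $D^{1/2}S_1$, so it is $\rho$-regular. Put
\[
s=\frac{\sqrt{m/n}}{L\rho},\qquad\Theta=s\conv S,\qquad f(\theta)=f_*(\mu+D^{1/2}\theta).
\]
Since $m\le d$, \eqref{eq:L} implies \eqref{eq:amplitude} with $\nu=n$. Every $\theta\in\Theta$ vanishes on the heavy coordinates. On the light ones,
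\[
|\theta_i|\le\frac{s\sigma_i}2\le\frac{\sqrt{8\log(d+1)}}{L\sqrt n}\le\frac1{\sqrt n}.
\]
As $\sigma_i^2\le\Sigma_{ii}$, it follows that $\mu+D^{1/2}\Theta\subset\mathcal B_n(\mu)$.

\emph{Step 2: the majority identity.}
Let $a(\theta)=f_*(\mu)+\frac12\sum_i\sigma_i\theta_i$. For $w\in F$ and $\theta\in\Theta$,
\[
w^\top(\mu+D^{1/2}\theta)=a(\theta)+v(w)^\top\theta-R_\mu(w).
\]
Suppose $\theta=s\sum_j\xi_jv(w^{(j)})$, where $w^{(j)}\in S_1$ and $\xi$ is a probability vector with $\xi_0\ge1/2$. Then $\theta_iv(w^{(0)})_i\ge0$ for every $i$, so $w^{(0)}$ maximizes $v(w)^\top\theta$ over the whole cube. Since $R_\mu\ge0$ on $F$ and $R_\mu(w^{(0)})\le\Delta$, condition \eqref{eq:majority} holds. Subtracting a linear function from the target changes only $a$.

\emph{Step 3: the mean of an estimator.}
In the submodel, the statistic $y=\sqrt n\,\Sigma^{-1/2}(\bar x_n-\mu)$ is sufficient. Its law is $\mathcal N(A\theta,I)$, where $A=\sqrt n\,\Sigma^{-1/2}D^{1/2}$ has operator norm at most $\sqrt n$. By conditioning on $y$ and clipping, there is a bounded estimator $T(y)$ whose maximal error on $\Theta$ is less than $\delta$.

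Polynomials are dense in $L^2(\mathcal N(0,2I))$. The density of $\mathcal N(A\theta,I)$ with respect to $\mathcal N(0,2I)$ is bounded uniformly over the compact set $\Theta$. We may thus take $T$ to be a polynomial with error at most $\delta$ on $\Theta$. Put $\varphi(z)=\E T(z+G)$ and $g(\theta)=\varphi(A\theta)$. Then $|g-f|\le\delta$ on $\Theta$, and \eqref{eq:hermite} gives
\[
\|\nabla^rg(\theta)\|^2\le n^r\|\nabla^r\varphi(A\theta)\|^2\le n^r\,r!\,\Var_\theta T\le\delta^2\,r!\,n^r .
\]
Proposition~\ref{prop:main} yields $s\rho^2\le L(\delta+\Delta)$. Together with $m\ge m_0/2$, this proves \eqref{eq:packing}.

\emph{Step 4: chaining.}
By \eqref{eq:packing} and \eqref{eq:cover}, $\log\mathsf N(K,\rho)\le\min\{2U^2/\rho^2,d\}$. Applying \eqref{eq:packing} to two points gives $\diam K\le2U$. By \eqref{eq:dudley},
\[
\cG(K)\le C\int_0^{2U}\min\{U/\rho,\sqrt d\}\,d\rho\le CU\log\bar d .
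\]
Since $\Sigma\preceq\kappa D$, adding independent Gaussian noise and applying Jensen's inequality gives $\cG(\Sigma^{1/2}F_\Delta(\mu))\le\sqrt\kappa\,\cG(K)$. Absorb $CL^2\log\bar d$ into a power of $\ell(d)$, and let $\delta$ decrease to $\cV_n(\mathcal B_n(\mu))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Both lower bounds in terms of the width follow from Theorem~\ref{thm:local} with $\mu=0$ and $\Delta=0$.

For $w\in F$, the function $f_*$ equals $w^\top\mu$ on an orthant. If $w\ne0$, this orthant contains arbitrarily long segments in the direction $\Sigma w$. On such a segment, estimating $f_*$ is the problem of estimating a bounded normal mean with noise variance $w^\top\Sigma w/n$. Its minimax mean squared error tends to that variance as the segment grows. Hence $\sqrt n\,\cV_n(\R^d)\ge\sigma_\Omega$.

By convexity and subadditivity of $f_*$,
\[
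0\le\E_\mu f_*(\bar x_n)-f_*(\mu)\le\E_\mu f_*(\bar x_n-\mu)=\cG(\Sigma^{1/2}\Omega)/\sqrt n .
\]
By \eqref{eq:gp}, the standard deviation of $f_*(\bar x_n)$ is at most $\sigma_\Omega/\sqrt n$. The plug-in estimator of the gap has the same bias. Its standard deviation is at most $\diam(\Sigma^{1/2}\Omega)/\sqrt n\le3\,\cG(\Sigma^{1/2}\Omega)/\sqrt n$. This proves both upper bounds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:saa}}

\begin{proof}
Let $L\ge1$ be the power of $\ell(d)$ in Theorem~\ref{thm:local}. Put $B=\diam(\Sigma^{1/2}\Omega)$ and
\[
\Delta=\cV_n(\mathcal B_n(\mu))+\frac B{\bar d\sqrt n},\qquad J=\lceil2\log_2\bar d\,\rceil,\qquad u=\sqrt{10\log\bar d}.
\]
Assume that $N\ge64(1+3u)^2L^2\kappa n$, which holds if the constant in the statement is large enough.

Let $K_j=F_{2^j\Delta}(\mu)$ for $0\le j<J$, and let $K_J=F$. Then
\[
\cG(\Sigma^{1/2}K_j)\le2L\sqrt{\kappa n}\,2^j\Delta,\qquad0\le j\le J.
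\]
For $j<J$ this is Theorem~\ref{thm:local}. For $j=J$ it follows from $\cG(\Sigma^{1/2}F)\le B\sqrt d$.

Write $\bar x_N=\mu+Z$ with $Z=\Sigma^{1/2}G/\sqrt N$, and $w_*=w_*(\mu)$. Every $K_j$ contains $w_*$, diameters are at most three times widths, and $J+1\le\bar d$. By \eqref{eq:conc}, outside an event of probability at most $\bar d^{-4}$,
\[
\max_{w\in K_j}2(w-w_*)^\top Z\le2^{j-1}\Delta\qquad\text{for all }0\le j\le J .
\]
For $j\ge1$, elements of $K_j\setminus K_{j-1}$ have regret greater than $2^{j-1}\Delta$. Thus the remainder
\[
r(z)=\max_{w\in F}\{(w-w_*)^\top z-R_\mu(w)\}=f_*(\mu+z)-f_*(\mu)-w_*^\top z
\]
satisfies $r(2Z)\le\Delta/2$ outside the exceptional event. Always $r(2Z)\le2B\|G\|/\sqrt N$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $2B\sqrt d\,\bar d^{-2}/\sqrt N\le\Delta/2$ to the expectation. Therefore $\E r(2Z)\le\Delta$.

The bias of SAA is $\E r(Z)$. It is at most $\E r(2Z)$, because $r$ is convex and nonnegative with $r(0)=0$. For $\hat w=w_*(\bar x_N)$, optimality gives $(\hat w-w_*)^\top Z\ge R_\mu(\hat w)$. Hence $r(2Z)\ge R_\mu(\hat w)$, and the expected regret is also at most $\Delta$.
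\end{proof}

\section{Proof of Theorem~\ref{thm:class}}
\label{app:class}

\begin{proof}
Fix $\delta>\cV_n$ and an estimator $T$, with values in $[-1,1]$, whose error is at most $\delta$ for every $\eta$. Equip $\cH$ with the $L^2(P)$ distance.

\emph{Step 1: the assumptions of Proposition~\ref{prop:main}.}
Let $S\subset\cH$ be $\rho$-regular, with $m=\log|S|>0$. Choose an orthonormal basis $\phi=(\phi_1,\dots,\phi_p)$ of its span, consisting of bounded functions. Identify $\theta\in\R^p$ with $\eta_\theta=\theta^\top\phi$. Let $0<s\le1/2$ and $\Theta=s\conv S$, so that $|\eta_\theta|\le1/2$ almost everywhere for $\theta\in\Theta$.

If $\eta_\theta=s\sum_j\xi_jh_j$ with $h_j\in S$ and $\xi_0\ge1/2$, then $h_0\eta_\theta\ge0$. Hence
\[
f_*(\eta_\theta)=\int|\eta_\theta|\,dP=\int h_0\eta_\theta\,dP ,
\]
which is \eqref{eq:majority} with $a=0$ and $\Delta=0$.

One observation has density $1+y\eta_\theta(x)$ with respect to the product of $P$ and the uniform law on $\{-1,1\}$. Thus $g(\theta)=\E_\theta T$ is a polynomial of degree at most $n$, and $|g(\theta)-f_*(\eta_\theta)|\le\delta$ on $\Theta$. Fix $\theta\in\Theta$. The scores
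\[
\psi_i=\frac{Y_i\phi(X_i)}{1+Y_i\eta_\theta(X_i)}
\]
are independent and centered, with covariance $\int\phi\phi^\top(1-\eta_\theta^2)^{-1}dP\preceq2I$. For $1\le r\le n$, let $B=\nabla^rg(\theta)$ and
\[
U=\sum_{i_1,\dots,i_r\text{ distinct}}\langle B,\psi_{i_1}\otimes\dots\otimes\psi_{i_r}\rangle .
\]
Differentiating the product density gives $\|B\|^2=\E_\theta[TU]=\Cov_\theta(T,U)$. Terms of $U$ with different index sets are orthogonal, and $B$ is symmetric. Therefore
\[
\E_\theta U^2=r!\,\frac{n!}{(n-r)!}\,\E_\theta\langle B,\psi_1\otimes\dots\otimes\psi_r\rangle^2\le r!\,(2n)^r\|B\|^2 .
\]
The Cauchy--Schwarz inequality gives $\|B\|^2\le\delta^2r!\,(2n)^r$. Derivatives of order greater than $n$ vanish, so \eqref{eq:smooth} holds with $\nu=2n$. Proposition~\ref{prop:main} yields
\begin{equation}
\min\left\{\frac{\rho^2}2,\ \frac{\rho\,m^{k/(2k+2)}}{20\sqrt{2(k+1)n}}\right\}\le A_k\delta .
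\label{eq:classpacking}
\end{equation}

\emph{Step 2: covering numbers.}
Define $\rho_0^2=4A_k\delta$ and $\rho_j=2^j\rho_0$. If $\rho_0\ge2$, then $\fR_N\le2\le\rho_0^2$, which suffices. Assume that $\rho_0<2$. For $\rho\ge\rho_0$, the first term in the minimum in \eqref{eq:classpacking} exceeds $A_k\delta$. The second term must then be at most $A_k\delta$, so
\[
m^{k/(k+1)}\le100\,kn\rho_0^2\,(\rho_0/\rho)^2 .
\]
Raise this to the power $1+1/k$, use $(100k\rho_0^2)^{1/k}\le400$, and apply \eqref{eq:cover}. We obtain finite $\rho_j$-nets $\cH_j\subset\cH$ with
\begin{equation}
\log|\cH_j|\le Ck\,n^{1+1/k}\rho_0^2\,4^{-j(1+1/k)},\qquad j\ge0 .
\label{eq:nets}
\end{equation}
Choose $J$ with $\rho_J\ge2$, and take $\cH_J$ to be a singleton.

\emph{Step 3: a decision rule.}
Let $Q$ be the law of $(X,Y)$, and let $\hat h$ maximize $Q_N[yh(x)]$ over $\cH_0$. Sign-valued functions satisfy $\|h-h'\|_{L^1(P)}=\|h-h'\|_{L^2(P)}^2/2$. Restricting to $\cH_0$ therefore loses at most $\rho_0^2/2$ in value, and the expected regret of $\hat h$ is at most
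\[
\frac{\rho_0^2}2+\E\max_{h\in\cH_0}(Q_N-Q)[yh(x)] .
\]
Link each element of $\cH_j$ to an element of $\cH_{j+1}$ within distance $\rho_{j+1}$. Apply \eqref{eq:bern} to the $|\cH_j|$ increments at level $j$; the single term at level $J$ has mean zero. With $\Lambda=n^{1+1/k}/N$, \eqref{eq:nets} gives
\begin{align*}
\fR_N&\le\frac{\rho_0^2}2+C\rho_0^2\sum_{j\ge0}\Bigl(\sqrt{k\Lambda}\;2^{-j/k}+k\Lambda\,4^{-j}\Bigr)\\
&\le Ck^{3/2}(1+\Lambda)A_k\delta\le(Ck)^{2k}(1+\Lambda)\,\delta .
\end{align*}
Letting $\delta$ decrease to $\cV_n$ proves \eqref{eq:class}. The choices $N=n$ and $k=\lceil\sqrt{\log\bar n/\log\log\bar n}\,\rceil$ give $\fR_n\le\ell(n)^C\cV_n$.

\emph{Step 4: the converse.}
Let $M=\lceil\log_2n\rceil$ and $\varepsilon>\fR_n$. Apply a rule with maximal expected regret at most $\varepsilon$ to $M$ independent samples of size $n$. By Markov's inequality, some output has regret at most $2\varepsilon$, except with probability $2^{-M}\le1/n$. Regret never exceeds $2$, so the smallest of the $M$ regrets has $L^2$ norm at most $2\varepsilon+2/\sqrt n$.

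Evaluate the $M$ outputs on $nM$ further observations and report the largest empirical value. The largest evaluation error has second moment at most $M/(nM)=1/n$. The reported value thus has error at most $2\varepsilon+3/\sqrt n$. Letting $\varepsilon$ decrease to $\fR_n$ proves \eqref{eq:converse}.
\end{proof}

\end{document}
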